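# The Thresholding Greedy Algorithm, Balanced Bases, and Interpolation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Riesz–Thorin theorem for the Thresholding Greedy Algorithm. For a common Schauder basis of two complex Banach spaces, the Lebesgue constants of the algorithm are logarithmically convex along the complex interpolation scale, up to a constant factor. In particular, almost greedy bases interpolate. Quasi-greedy and partially greedy bases need not. The proof rests on a self-dual weakening of unconditionality, which also leads to a linear characterization of the quasi-greedy bases of Hilbert space.

## 1. Introduction

Let $(e_n)$ be a seminormalized basis of a Banach space $X$. In this paper the scalars are complex and all bases are Schauder bases. We write $x_n=e_n^*(x)$ and $P_Ax=\sum_{n\in A}x_ne_n$. A finite set $A$ is *greedy* for a null sequence $(b_n)$ if $|b_n|\ge|b_l|$ whenever $n\in A$ and $l\notin A$. The *Thresholding Greedy Algorithm* (TGA) of Konyagin and Temlyakov [10] approximates $x$ by $P_Ax$, where $A$ is greedy for $(x_n)$.

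Let $\sigma_k(x)$ be the distance from $x$ to the vectors with at most $k$ nonzero coefficients. We measure the efficiency of the TGA by two *Lebesgue constants*. They are the least numbers $L_m$ and $\Lambda_m$ such that

$$\|x-P_Ax\|\le L_m\,\sigma_{|A|}(x),\qquad \|x-P_Ax\|\le \Lambda_m\,\sigma_{\lceil |A|/2\rceil}(x) \tag{1.1}$$

for every $x$ and every greedy set $A$ for $x$ with $|A|\le m$. The basis is *greedy* when $(L_m)$ is bounded. Boundedness of $(\Lambda_m)$ characterizes the *almost greedy* bases of Dilworth, Kalton, Kutzarova, and Temlyakov [4] (see Section 2).

Estimates for linear operators are carried from one space to another by duality and by interpolation. The paper [4] showed that duality remains available for the TGA, although the algorithm is neither linear nor continuous. We show that the same is true of complex interpolation.

Suppose that $(e_n)$ is a basis of both $X_0$ and $X_1$, and let $X_\theta=[X_0,X_1]_\theta$. In $X_0$ and $X_1$ we apply the TGA to the normalized basis. In $X_\theta$ we apply it to the seminormalized basis $e_n/(\|e_n\|_0^{1-\theta}\|e_n\|_1^\theta)$. A given vector may therefore have quite different greedy sets in the three spaces. Our main result, Theorem 5.3, asserts that with no further hypothesis

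$$L_m(X_\theta)\le16\,L_m(X_0)^{1-\theta}L_m(X_1)^\theta,\qquad \Lambda_m(X_\theta)\le160\,\Lambda_m(X_0)^{1-\theta}\Lambda_m(X_1)^\theta. \tag{1.2}$$

Thus a basis that is almost greedy at both endpoints is almost greedy in between. Theorem 5.5 allows the hypothesis at one endpoint to be placed on the dual basis, provided that the other endpoint has a regularity property implied by finite cotype. This is the situation of the couple $(H_1,\mathrm{BMO})$. Example 5.6 shows that the two weaker classes studied in [4], the quasi-greedy and the partially greedy bases, are not stable under interpolation.

The second inequality in (1.2) is the substantial one. The constant $L_m$ controls the linear projections $P_A$, to which the classical theory applies, but $\Lambda_m$ does not. In place of these projections we use the scalar series

$$x^*(x)=\sum_n e_n^*(x)\,x^*(e_n). \tag{1.3}$$

A basis is unconditional exactly when all these series converge absolutely. We call it *balanced* if, when the terms are arranged by decreasing modulus, the $k$th term is $O(1/k)$ and the partial sums are bounded, uniformly for $\|x\|,\|x^*\|\le1$. This condition does not depend on the normalization, and it passes to the dual basis in every Banach space (Theorem 3.4). In a space of finite cotype, a basis is almost greedy if and only if it is balanced and democratic (Corollary 3.3).

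In Hilbert space we can remove the nonlinearity altogether. By Theorem 4.2, a seminormalized basis of a Hilbert space is quasi-greedy if and only if there is a constant $C$ such that every finite set $E$ is contained in a set $D$ with

$$|D|\le\tfrac32|E|\qquad\text{and}\qquad\|P_D\|\le C. \tag{1.4}$$

We borrow three ideas. The parameter $s_m$ of Section 2 and its use in estimating $L_m$ are due to Albiac, Ansorena, and Berná [1]. Lemma 3.1 is a variant of the calculation in the proof of [4, Theorem 5.4]. The control of thresholded sums by a subharmonic function comes from Kalton's work on commutators [9].

## 2. Lebesgue Constants

For a null sequence $b$, let $b_k^\downarrow$ be the $k$th largest of the numbers $|b_n|$. We use this notation for $x\in X$ through its coefficients, and for $x^*\in X^*$ through the nonincreasing rearrangement of $(|x^*(e_n)|)$. The partial sum operators are denoted by $S_N$, and $1_A=\sum_{n\in A}e_n$. For a seminormalized basis put

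$$\varphi(m)=\sup\Big\{\Big\|\sum_{n\in A}\alpha_ne_n\Big\|:|A|\le m,\ |\alpha_n|\le1\Big\}.$$

This is the fundamental function of [4], up to a factor of $4$. As in [4], $\varphi(m)$ is nondecreasing and $\varphi(m)/m$ is nonincreasing. Let $\varphi^*$ be the same function for $(e_n^*)$. Then

$$\sum_{n\in A}|x^*(e_n)|\le\varphi(|A|)\|x^*\|,\qquad \sum_{n\in A}|x_n|\le\varphi^*(|A|)\|x\|. \tag{2.1}$$

We need three more parameters:

$$k_m=\sup_{|A|\le m}\|P_A\|,\qquad s_m=\sup\{x_k^\downarrow\varphi(k):k\le m,\ \|x\|\le1\},$$

$$g_m=\sup\{\|P_Ax\|:\|x\|\le1,\ A\text{ greedy for }x,\ |A|\le m\}.$$

Note that $s_m\ge1$ and $1\le\Lambda_m\le L_m$.

The basis is *quasi-greedy* if $(g_m)$ is bounded. It is *democratic* if $\|1_A\|\le C\|1_B\|$ whenever $|A|\le|B|$, and *conservative* if this holds when in addition $\max A<\min B$. It is *bidemocratic* if $\varphi(m)\varphi^*(m)\le Cm$. It has the *lower regularity property* (LRP) if there are $c,\alpha>0$ with $\varphi(m)\ge c(m/n)^\alpha\varphi(n)$ for $m\ge n$.

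We use the following results of [4]. They also hold for complex scalars; see [2] for the theory over both fields.

- **(F1)** A basis is almost greedy if and only if it is quasi-greedy and democratic. In that case $(s_m)$ is bounded [4, Theorem 3.3 and Lemma 3.2].
- **(F2)** A basis is partially greedy if and only if it is quasi-greedy and conservative. For a quasi-greedy basis, $\|\sum_{n\in A}\pm e_n\|\asymp\|1_A\|$ [4, Theorem 3.4 and Lemma 2.1].
- **(F3)** A quasi-greedy basis of a Hilbert space has $\varphi(m)\asymp\varphi^*(m)\asymp\sqrt m$ ([15] and [4, Corollary 4.5]).
- **(F4)** In a space of nontrivial type, the dual of an almost greedy basis is almost greedy [4, Corollary 5.5].

The part of the next lemma that concerns $L_m$ is essentially in [1].

**Lemma 2.1.** *For every seminormalized basis,*

$$s_m\le4\Lambda_m,\qquad g_m\le2\Lambda_m,\qquad k_m\le2L_m, \tag{2.2}$$

$$L_m\le1+2k_m+s_m,\qquad \Lambda_m\le1+g_m+4s_m. \tag{2.3}$$

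**Proof.** Clearly $g_m\le1+\Lambda_m$. Any finite set $A$ is greedy for $x+M1_A$ when $M$ is large, and $\sigma_{|A|}(x+M1_A)\le\|x\|$. Hence $k_m\le1+L_m$.

Let $A$ be greedy for $x$, with $|A|=j\le m$, and put $t=x_j^\downarrow$. Suppose first that $j\ge2$, and let $r=\lfloor(j+1)/3\rfloor$. Given $|B|=r$ and $|\alpha_n|\le1$, consider

$$y_\pm=x-P_Bx\pm t\sum_{n\in B}\alpha_ne_n.$$

The set $A\setminus B$ is greedy for both vectors and has at least $2r-1$ elements. Also $\sigma_r(y_\pm)\le\|x\|$. Subtracting the two greedy remainders gives $t\varphi(r)\le\Lambda_m\|x\|$. Since $j\le4r$, we get $t\varphi(j)\le4\Lambda_m\|x\|$.

If $A=\{n\}$, the same argument with $B=\{l\}$ gives $t\|e_l\|\le\Lambda_m\|x\|$ for $l\ne n$, while $t\|e_n\|\le g_m\|x\|$. This proves (2.2).

For (2.3), keep $A$ as above and suppose that $x-y$ is supported in a set $B$ with $|B|=k\le j$. Then

$$x-P_Ax=y-P_{A\cup B}y+P_{B\setminus A}x.$$

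Let $r=|B\setminus A|$, so that $r\le|A\setminus B|$. If $r\ge1$, the coefficients of $x$ on $B\setminus A$ have modulus at most $\min_{A\setminus B}|y_n|\le y_r^\downarrow$. Thus $\|P_{B\setminus A}x\|\le s_m\|y\|$. Taking $k=j$ gives the estimate for $L_m$.

Now take $k=\lceil j/2\rceil$. The set $A'=\{n:|y_n|>y_k^\downarrow\}$ is greedy for $y$ and has fewer than $k$ elements. If it contained a point outside $A\cup B$, it would also contain $A\setminus B$, and so would have at least $j-k+1\ge k$ elements. Hence $A'\subset A\cup B$. Since $|A\cup B|\le3k$,

$$\|P_{A\cup B}y\|\le\|P_{A'}y\|+y_k^\downarrow\varphi(3k)\le(g_m+3s_m)\|y\|.$$

The estimate for $\Lambda_m$ follows. ∎

If $(s_m)$ is bounded, then taking $x=1_B$ shows that the basis is democratic. So Lemma 2.1 and (F1) show that a basis is almost greedy if and only if $(\Lambda_m)$ is bounded.

## 3. Balanced Bases

For a null sequence $a$, let $\tau_m(a)$ be the least number $M$ such that

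$$k\,a_k^\downarrow\le M\quad(k\le m),\qquad \Big|\sum_{n\in A}a_n\Big|\le M\quad(A\text{ greedy for }a,\ |A|\le m).$$

Given a basis, not necessarily seminormalized, write $x\cdot x^*$ for the sequence of terms in (1.3). Put

$$\tau_m=\tau_m(X)=\sup\{\tau_m(x\cdot x^*):\|x\|,\|x^*\|\le1\}.$$

The basis is *balanced* if $(\tau_m)$ is bounded. Rescaling the basis vectors does not change $\tau_m$, and every unconditional basis is balanced.

Although we shall not use it, the condition has a meaning in operator theory. By [5], $\sup_m\tau_m(a)<\infty$ exactly when the diagonal operator with entries $a_n$ is a finite sum of commutators of bounded operators with operators of weak trace class.

**Lemma 3.1.** *Let $(e_n)$ be seminormalized, let $\|x\|,\|x^*\|\le1$, and put $a=x\cdot x^*$. Then $ja_j^\downarrow\le2s_m$ for $j\le m$. If $A$ is greedy for $x$, $A'$ is greedy for $a$, and $|A|=|A'|\le m$, then*

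$$\Big|x^*(P_Ax)-\sum_{n\in A'}a_n\Big|\le2s_m.$$

**Proof.** Suppose that $|B|\le k\le m$ and that $|x_n|\le x_k^\downarrow$ on $B$. By (2.1),

$$\sum_{n\in B}|a_n|\le x_k^\downarrow\varphi(k)\le s_m. \tag{3.1}$$

Take $k=\lceil j/2\rceil$. A greedy set for $a$ of size $j$ contains at least $j-k+1\ge k$ indices with $|x_n|\le x_k^\downarrow$. So (3.1) gives $ka_j^\downarrow\le s_m$.

For the second assertion, apply (3.1) with $k=|A|$ and $B=A'\setminus A$. The sets $A\setminus A'$ and $A'\setminus A$ have equal size, and $A'$ is greedy for $a$. Hence

$$\sum_{A\setminus A'}|a_n|\le\sum_{A'\setminus A}|a_n|\le s_m.\qquad∎$$

**Theorem 3.2.** *For every seminormalized basis,*

$$\tau_m\le10\Lambda_m,\qquad s_m\le4\Lambda_m,\qquad \Lambda_m\le\tau_m+7s_m. \tag{3.2}$$

*In particular, the basis is almost greedy if and only if it is balanced and $(s_m)$ is bounded.*

**Proof.** Lemma 3.1 gives $\tau_m\le g_m+2s_m$ and $g_m\le\tau_m+2s_m$. Now apply Lemma 2.1. ∎

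If the basis vectors are multiplied by numbers in $[1,\kappa]$, then $\tau_m$ and $k_m$ are unchanged, and $s_m$ changes by a factor of at most $\kappa$. So the choice of seminormalization does not affect whether a basis is almost greedy.

**Corollary 3.3.** *A democratic basis is almost greedy if and only if it is balanced, provided that it is bidemocratic, or has the LRP, or spans a space of finite cotype.*

**Proof.** We must bound $s_m$, assuming that $\tau=\sup_m\tau_m<\infty$. For a bidemocratic basis this follows from (2.1).

Assume the LRP. Let $\|x\|\le1$, and let $A$ be greedy for $x$ with $|A|=k$. By democracy there is a functional $x^*$ of norm one with $\sum_A|x^*(e_n)|\ge c\varphi(k)$, where $c>0$ depends only on the basis. By the LRP there is $0<\delta<1$, independent of $k$, such that $\varphi(\lfloor\delta k\rfloor)\le\frac c2\varphi(k)$. So, by (2.1), the $\lfloor\delta k\rfloor$ largest terms contribute at most $\frac c2\varphi(k)$ to the sum. It follows that $|x^*(e_n)|\ge c\varphi(k)/2k$ for more than $\delta k$ indices $n\in A$. Therefore $\frac12c\delta\,x_k^\downarrow\varphi(k)\le\tau$.

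Finally, suppose that $X$ has cotype $q$. Apply the cotype inequality to $1_{B_1},\dots,1_{B_r}$, where the $B_i$ are disjoint sets of size $n$. By democracy we get $r^{1/q}\varphi(n)\le C\varphi(rn)$, which implies the LRP. ∎

We do not know whether the additional hypotheses in Corollary 3.3 can be dropped. The next theorem needs no hypothesis on the space.

**Theorem 3.4.** *Let $(e_n)$ be a basis of $X$ and let $1<\lambda<2$. The following are equivalent:*

(1) *$(e_n)$ is balanced.*

(2) *The basic sequence $(e_n^*)$ is balanced.*

(3) *There is $C$ such that, for every $x\in X$ and every finite set $E$, the convex hull of $\{P_Dx:D\supset E,\ |D|\le\lambda|E|\}$ contains a vector of norm at most $C\|x\|$.*

**Proof.** Let $K=\sup_N\|S_N\|$. The first $N$ terms of $x\cdot x^*$ do not change if we replace $x^*$ by $S_N^*x^*\in[e_n^*]$, which has norm at most $K\|x^*\|$. Likewise, a functional $x^{**}$ on $[e_n^*]$ may be replaced by $\sum_{n\le N}x^{**}(e_n^*)e_n$, which has norm at most $K\|x^{**}\|$. Letting $N\to\infty$ shows that (1) and (2) are equivalent.

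Assume (1), with $\tau=\sup_m\tau_m$. Let $\|x\|=\|x^*\|=1$, $a=x\cdot x^*$, and $|E|=m$. Let $D$ be the union of $E$ and a greedy set for $a$ of size $k=\lfloor(\lambda-1)m\rfloor$. Then

$$|x^*(P_Dx)|\le\tau+m\,a_{k+1}^\downarrow\le\frac{\lambda\tau}{\lambda-1}.$$

So no functional separates the convex hull in (3) from a ball about the origin of radius greater than $\lambda\tau/(\lambda-1)$. This proves (3).

Assume (3), and let $a$ be as before. Fix $|\omega|=1$ and put

$$b_n=\operatorname{Re}(\omega a_n),\qquad M_\pm(k)=\max_{|E|\le k}\sum_{n\in E}\pm b_n.$$

By (3), each finite set $E$ lies in a set $D$ with $|D|\le\lambda|E|$ and $\sum_Db_n\le C$. The same holds for $-b$. With $l=\lfloor(\lambda-1)k\rfloor$, this gives

$$M_+(k)\le C+M_-(l),\qquad M_-(k)\le C+M_+(l). \tag{3.3}$$

Adding these inequalities, we find that $M_+(k)-M_+(l)\le2C$. Hence the $k$th largest of the positive parts $b_n^+$ is at most $2C/((2-\lambda)k)$.

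Every complex number $\zeta$ satisfies $\operatorname{Re}(\omega\zeta)\ge|\zeta|/\sqrt2$ for some $\omega\in\{\pm1,\pm i\}$. Taking $k=\lceil j/4\rceil$, we deduce that

$$ja_j^\downarrow\le C_1:=\frac{12C}{2-\lambda},\qquad j\ge1.$$

Now let $A$ be greedy for $a$ with $|A|=k$, and choose $\omega$ so that $\sum_Ab_n=|\sum_Aa_n|$. Outside $A$ we have $|b_n|\le C_1/k$, so $\sum_Ab_n^-\ge M_-(k)-C_1$. By (3.3),

$$\Big|\sum_{n\in A}a_n\Big|\le M_+(k)-M_-(k)+C_1\le C+C_1.\qquad∎$$

**Remark 3.5.** The restriction $\lambda<2$ is necessary. Let $(u_n)$ and $(v_n)$ be the unit vector bases of $\ell_1$ and $c_0$. The basis $u_1+v_1,\ u_1-v_1,\ u_2+v_2,\dots$ of $\ell_1\oplus c_0$ satisfies (3) with $\lambda=2$, since $D$ may be taken to be a union of pairs. It is not balanced: if $x=\sum_{n\le N}v_n$ and $x^*=\sum_{n\le N}u_n^*$, then $x\cdot x^*$ has $2N$ terms of modulus $\frac12$.

## 4. Bases of Hilbert Space

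For a quasi-greedy basis of a Hilbert space, a greedy approximant and its remainder satisfy an approximate Pythagorean identity [6, Lemma 2.2]. The splitting there depends on the vector. We shall obtain splittings that work for all vectors at once.

We first extend the basic estimates to finite families of vectors. In this section $C$ denotes a constant that depends only on the basis and may change from line to line.

**Lemma 4.1.** *Let $(e_n)$ be a quasi-greedy basis of a Hilbert space, and let $(y_j)$ be a finite family of finitely supported vectors. Put*

$$\xi_n=\Big(\sum_j|e_n^*(y_j)|^2\Big)^{1/2},\qquad Y^2=\sum_j\|y_j\|^2.$$

*Then:*

(a) $\xi_k^\downarrow\le Ck^{-1/2}Y$ *for all $k$.*

(b) $Y^2\le C\,|\operatorname{supp}\xi|\,\max_n\xi_n^2$.

(c) $\sum_j\|P_Ay_j\|^2\le CY^2$ *whenever $A$ is greedy for $\xi$.*

**Proof.** By (F3) and (2.1), $(x^*)_j^\downarrow\le Cj^{-1/2}\|x^*\|$. So Hölder's inequality gives

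$$\|z\|\le Ck^{1/4}\Big(\sum_n|z_n|^4\Big)^{1/4}\qquad\text{if }|\operatorname{supp}z|\le k. \tag{4.1}$$

Let $z=\sum_j\varepsilon_jy_j$, where the $\varepsilon_j$ are independent random signs. Then $\mathbf E\|z\|^2=Y^2$, $\mathbf E|z_n|^2=\xi_n^2$, and $\mathbf E|z_n|^4\le3\xi_n^4$. The last two relations imply $\mathbf E|z_n|\ge\xi_n/\sqrt3$. We obtain (a) by averaging the second inequality in (2.1), and (b) by averaging the square of (4.1).

For (c), let $|A|=k\ge1$, and let $A'$ be a greedy set for $z$ of size $k$. Write

$$P_Az=P_{A'}z+P_{A\setminus A'}z-P_{A'\setminus A}z.$$

The first two terms have norm at most $g_k\|z\|$ and $s_k\|z\|$, and both parameters are bounded. For the third, (4.1) and (a) give

$$\mathbf E\|P_{A'\setminus A}z\|^2\le Ck^{1/2}\Big(\sum_{n\notin A}\xi_n^4\Big)^{1/2}\le Ck^{1/2}Y^2\Big(\sum_{j>k}j^{-2}\Big)^{1/2}\le CY^2.$$

Since $\mathbf E\|P_Az\|^2=\sum_j\|P_Ay_j\|^2$, this proves (c). ∎

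**Theorem 4.2.** *Let $(e_n)$ be a seminormalized basis of a Hilbert space, and let $1<\lambda<2$. The following are equivalent:*

(1) *$(e_n)$ is quasi-greedy.*

(2) *There is $C_\lambda$ such that every finite set $E$ is contained in a set $D$ with $|D|\le\lambda|E|$ and $\|P_D\|\le C_\lambda$.*

(3) *$(e_n)$ is balanced.*

**Proof.** Theorem 3.4 shows that (2) implies (3).

Assume (3). If $|A|=k$, the parallelogram law provides signs for which $x^*=\sum_A\pm e_n^*$ has norm at most $C\sqrt k$. Taking $A$ greedy for $x$, we get

$$kx_k^\downarrow\le\tau_k(x\cdot x^*)\le C\sqrt k\,\|x\|.$$

In the same way $(x^*)_k^\downarrow\le Ck^{-1/2}\|x^*\|$ for every $x^*$, and summing gives $\varphi(k)\le C\sqrt k$. Hence $(s_m)$ is bounded, and Theorem 3.2 gives (1).

Assume (1). Let $|E|=m$ and $k=\lfloor(\lambda-1)m\rfloor$. If $k=0$, then $m<1/(\lambda-1)$ and we take $D=E$. So suppose that $k\ge1$, in which case $m/k\le2/(\lambda-1)$.

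Fix $N\ge\max E$, and let $H_N=[e_1,\dots,e_N]$. For each $k$-element set $B\subset\{1,\dots,N\}$, choose a unit vector $x_B\in H_N$ at which $P_{E\cup B}|_{H_N}$ attains its norm. For a probability distribution $\pi$ on these sets, put

$$\xi^\pi_n=\Big(\sum_B\pi(B)\,|e_n^*(x_B)|^2\Big)^{1/2}.$$

Let $\Gamma(\pi)$ consist of the distributions supported on those $B$ that are greedy for $\xi^\pi$. The set $\Gamma(\pi)$ is nonempty and convex. Since $\xi^\pi$ depends continuously on $\pi$, the map $\Gamma$ has closed graph. By Kakutani's fixed point theorem [8], there is $\pi$ with $\pi\in\Gamma(\pi)$.

Write $\xi=\xi^\pi$, $t=\xi_k^\downarrow$, and $A=\{n:\xi_n>t\}$. If $\pi(B)>0$, then $A\subset B\subset\{n:\xi_n\ge t\}$. For these $B$,

$$P_{E\cup B}x_B=P_Ax_B+z_B,\qquad z_B=P_{(E\cup B)\setminus A}x_B.$$

Apply (a) and (c) of Lemma 4.1 to the family $(\pi(B)^{1/2}x_B)$, for which $Y=1$. We get

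$$\sum_B\pi(B)\|P_Ax_B\|^2\le C,\qquad t^2k\le C,$$

and also $t^2\,|\{n:\xi_n\ge t\}|\le C$ if $t>0$.

If $t=0$, every $z_B$ vanishes. Otherwise, the square function of the family $(\pi(B)^{1/2}z_B)$ is bounded by $t$ and supported in $E\cup\{n:\xi_n=t\}$. So (b) gives

$$\sum_B\pi(B)\|z_B\|^2\le C(1+m/k).$$

Consequently there is a set $D_N=E\cup B$ with $\|P_{D_N}|_{H_N}\|\le C(\lambda-1)^{-1/2}$.

Along a subsequence, the indicator functions of the sets $D_N$ converge pointwise to that of a set $D$. Then $E\subset D$ and $|D|\le m+k$. For finitely supported $x$ we have $P_Dx=P_{D_N}x$ eventually along this subsequence. Hence $\|P_D\|\le C(\lambda-1)^{-1/2}$. ∎

**Remark 4.3.** Condition (2) says that the angle between $[e_n]_{n\in D}$ and $[e_n]_{n\notin D}$ is bounded below. It is a condition on the Gram matrix of the kind that Helson and Szegő [7] studied for the past and future of a stationary sequence. With $\lambda=1$ it characterizes unconditional bases. The conditional quasi-greedy bases of [15] show that the cases $\lambda=1$ and $\lambda>1$ are different.

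## 5. Interpolation of Almost Greedy Bases

Let $X_0$ and $X_1$ be Banach spaces of scalar sequences, in each of which the unit vectors $(e_n)$ form a basis. For $0<\theta<1$, let $X_\theta=[X_0,X_1]_\theta$ be Calderón's interpolation space [3]. The operators $S_N$ are uniformly bounded on $X_\theta$ and converge strongly on the dense subspace $X_0\cap X_1$. So $(e_n)$ is a basis of $X_\theta$.

We call a function *admissible* if it is bounded and continuous on the strip $0\le\operatorname{Re}z\le1$, analytic in the interior, and takes values in some $\mathbf C^N$. Its values are regarded as finitely supported sequences. The index $\nu$ will run over $\{0,1\}$.

The functional $\tau_m$ is not convex. The following lemma shows that it nevertheless satisfies a three lines theorem.

**Lemma 5.1.** *Let $a(z)$ be admissible, and let $M_0,M_1>0$.*

(a) *If $\max_{j\le k}j\,a_j^\downarrow(z)\le M_\nu$ for $\operatorname{Re}z=\nu$, then $k\,a_k^\downarrow(\theta)\le e\,M_0^{1-\theta}M_1^\theta$.*

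(b) *If $\tau_m(a(z))\le M_\nu$ for $\operatorname{Re}z=\nu$, then $\tau_m(a(\theta))\le8\,M_0^{1-\theta}M_1^\theta$.*

**Proof.** After multiplying by $M_0^{z-1}M_1^{-z}$, we may assume that $M_0=M_1=1$.

(a) Let $A$ be greedy for $a(\theta)$ with $|A|=k$. The function $\prod_{n\in A}a_n(z)$ has modulus at most $1/k!$ on the boundary, and hence at $\theta$. Thus $a_k^\downarrow(\theta)\le(k!)^{-1/k}\le e/k$.

(b) Consider the harmonic function

$$h(\zeta)=\operatorname{Re}(\zeta-\zeta^{-1})+3\log|\zeta|,\qquad\zeta\ne0.$$

Let $u=h$ for $|\zeta|>1$ and $u=0$ for $|\zeta|\le1$. We have

$$h(e^{\rho+i\alpha})=2\sinh\rho\cos\alpha+3\rho.$$

This has the sign of $\rho$ when $|\rho|\le1$, because $2\sinh1<3$. So $u=\max(h,0)$ near the unit circle, and $u$ is continuous and subharmonic on $\mathbf C$. Moreover,

$$u(\zeta)\ge0\quad(|\zeta|\le e),\qquad u(\zeta)\ge\operatorname{Re}\zeta\quad(|\zeta|>e), \tag{5.1}$$

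$$u(\zeta)\le\operatorname{Re}\zeta+1+3\log|\zeta|\quad(|\zeta|>1). \tag{5.2}$$

Fix $k\le m$ and $|\omega|=1$. The function

$$U(z)=\sum_nu(k\omega a_n(z))$$

is bounded and continuous on the strip, and subharmonic in its interior. At a boundary point $z$, the set $\{n:|a_n(z)|>1/k\}$ is greedy for $a(z)$ and has fewer than $k$ elements. Only these indices contribute to $U(z)$. By (5.2),

$$U(z)\le k+k+3\sum_{j\le k}\log(k/j)\le5k.$$

The maximum principle for bounded subharmonic functions on a strip gives $U(\theta)\le5k$. Since $\omega$ is arbitrary, (5.1) yields

$$\Big|\sum_{|a_n(\theta)|>e/k}a_n(\theta)\Big|\le5.$$

By (a), $a_k^\downarrow(\theta)\le e/k$. So every greedy set for $a(\theta)$ of size $k$ contains all the indices in this sum, and its other terms contribute at most $e$. Hence $\tau_m(a(\theta))\le5+e\le8$. ∎

To apply the lemma we reduce to finite dimensions. Let $X_\nu^N$ be $[e_1,\dots,e_N]$ with the norm of $X_\nu$. We need two facts.

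**(A)** *If $x$ is finitely supported and $\|x\|_\theta<1$, there is an admissible $F$ with $F(\theta)=x$ and $\|F(z)\|_\nu\le1$ for $\operatorname{Re}z=\nu$.*

Indeed, by Stafney's lemma [13, Lemma 2.5], the interpolation norm of a vector in $X_0\cap X_1$ can be computed using only finite sums $\sum f_j(z)y_j$, with bounded scalar functions $f_j$ and vectors $y_j\in X_0\cap X_1$. Apply $S_N$ to such a sum. Since $S_Ny_j\to y_j$ in both norms, (A) follows for large $N$.

**(B)** *If $x^*\in X_\theta^*$, $\|x^*\|<1$, and $N\ge1$, there is an admissible $F^*$ with $F^*(\theta)=(x^*(e_n))_{n\le N}$ such that $F^*(z)$ has norm at most one in $(X_\nu^N)^*$ for $\operatorname{Re}z=\nu$.*

Indeed, the inclusion $[X_0^N,X_1^N]_\theta\subset X_\theta$ is a contraction. By Calderón's duality theorem [3], the dual of the first space is isometrically $[(X_0^N)^*,(X_1^N)^*]_\theta$. Note also that each boundary value $F^*(z)$ extends to a functional of norm at most one on $X_\nu$.

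**Proposition 5.2.** *We have $\tau_m(X_\theta)\le8\,\tau_m(X_0)^{1-\theta}\tau_m(X_1)^\theta$. In particular, a basis that is balanced in $X_0$ and $X_1$ is balanced in $X_\theta$.*

**Proof.** Let $\|x\|_\theta<1$ and $\|x^*\|<1$. Replacing $x$ by $S_Nx$ with $N$ large, we may suppose that $x$ is finitely supported. Choose $F$ by (A), with values in $\mathbf C^N$, and then choose $F^*$ by (B). The function $a_n(z)=F_n(z)F_n^*(z)$ is admissible, and $a(\theta)=x\cdot x^*$. On the line $\operatorname{Re}z=\nu$ we have $\tau_m(a(z))\le\tau_m(X_\nu)$. Apply Lemma 5.1(b). ∎

Put $w_z(n)=\|e_n\|_0^{1-z}\|e_n\|_1^z$. For $0\le\theta\le1$, the quantities $\varphi_\theta$, $s_m(X_\theta)$, $L_m(X_\theta)$, and $\Lambda_m(X_\theta)$ will refer to the basis $(e_n/w_\theta(n))$ of $X_\theta$. Let $\kappa$ be the supremum of the products $\|e_n\|\|e_n^*\|$ in the two endpoint spaces. Interpolating the norms of $e_n$ and $e_n^*$ gives

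$$\kappa^{-1}w_\theta(n)\le\|e_n\|_\theta\le w_\theta(n),$$

so these bases are seminormalized.

**Theorem 5.3.** *Let $(e_n)$ be a common basis of the complex Banach spaces $X_0$ and $X_1$, as above. For all $m\ge1$ and $0<\theta<1$,*

$$L_m(X_\theta)\le16\,L_m(X_0)^{1-\theta}L_m(X_1)^\theta,\qquad \Lambda_m(X_\theta)\le160\,\Lambda_m(X_0)^{1-\theta}\Lambda_m(X_1)^\theta.$$

*For the normalized basis of $X_\theta$, the same estimates hold with an extra factor $\kappa$. In particular, if the normalized basis is almost greedy in $X_0$ and in $X_1$, then it is almost greedy in $X_\theta$, and $\varphi_\theta\asymp\varphi_0^{1-\theta}\varphi_1^\theta$.*

**Proof.** If $|A|\le k$ and $|\alpha_n|\le1$, the function $\sum_A\alpha_nw_z(n)^{-1}e_n$ has norm at most $\varphi_\nu(k)$ in $X_\nu$ for $\operatorname{Re}z=\nu$. Hence

$$\varphi_\theta(k)\le\varphi_0(k)^{1-\theta}\varphi_1(k)^\theta. \tag{5.3}$$

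Let $x$ be finitely supported with $\|x\|_\theta<1$. Choose $F$ by (A), and put $b_n(z)=w_z(n)F_n(z)$. Then $b(\theta)$ is the coefficient sequence of $x$ with respect to $(e_n/w_\theta(n))$. For $\operatorname{Re}z=\nu$, the numbers $|b_n(z)|$ are the moduli of the coefficients of $F(z)$ with respect to the normalized basis of $X_\nu$. So, for $j\le k\le m$,

$$j\,b_j^\downarrow(z)\le\frac{j\,s_m(X_\nu)}{\varphi_\nu(j)}\le\frac{k\,s_m(X_\nu)}{\varphi_\nu(k)}.$$

Lemma 5.1(a) gives

$$b_k^\downarrow(\theta)\le e\,\frac{s_m(X_0)^{1-\theta}s_m(X_1)^\theta}{\varphi_0(k)^{1-\theta}\varphi_1(k)^\theta}. \tag{5.4}$$

By (5.3), (5.4), and density,

$$s_m(X_\theta)\le e\,s_m(X_0)^{1-\theta}s_m(X_1)^\theta. \tag{5.5}$$

Now Theorem 3.2, Proposition 5.2, and (5.5) yield

$$\Lambda_m(X_\theta)\le\tau_m(X_\theta)+7s_m(X_\theta)\le(80+28e)\,\Lambda_m(X_0)^{1-\theta}\Lambda_m(X_1)^\theta.$$

The operators $P_A$ are linear, so $k_m(X_\theta)\le k_m(X_0)^{1-\theta}k_m(X_1)^\theta$. Lemma 2.1 and (5.5) therefore give

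$$L_m(X_\theta)\le(5+4e)\,L_m(X_0)^{1-\theta}L_m(X_1)^\theta.$$

Passing to the normalized basis of $X_\theta$ leaves $\tau_m$ and $k_m$ unchanged and multiplies $s_m$ by at most $\kappa$. Finally, in the almost greedy case, applying (5.4) to vectors with $k$ equal coefficients gives the reverse of (5.3), up to a constant. ∎

The exponents cannot be improved in the estimate for $L_m$. For the trigonometric system in $L_p$ one has $L_m\asymp m^{|1/2-1/p|}$ [14], so the two sides have the same order when $2\le p_0<p_1<\infty$.

**Corollary 5.4.** *In the following statements the system is normalized in the space under consideration.*

(1) *Let $1\le p_0<p<p_1<\infty$. A system that is an almost greedy basis of $L_{p_0}[0,1]$ and of $L_{p_1}[0,1]$ is an almost greedy basis of $L_p[0,1]$.*

(2) *Let $1<p<\infty$, and let $p'$ be the conjugate exponent. An orthonormal system in $L_p\cap L_{p'}$ that is an almost greedy basis of $L_p[0,1]$ is an almost greedy basis of $L_q[0,1]$ for every $q$ between $p$ and $p'$.*

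**Proof.** The first statement is a special case of Theorem 5.3. For the second, the dual basis consists of the complex conjugates of the given functions. So (F4) and reflexivity show that the system is an almost greedy basis of $L_{p'}[0,1]$, and (1) applies. ∎

Such systems need not be unconditional, as Nielsen's uniformly bounded example [11] shows.

A natural endpoint space may fail to be almost greedy. For instance, the Haar system is greedy in $H_1$ but not in BMO (see [4, Remark 5.2]). Because the balanced condition is self-dual, such endpoints can still be used.

**Theorem 5.5.** *Suppose that the normalized basis of $X_0$ is almost greedy and has the LRP; the latter is automatic if $X_0$ has finite cotype. Suppose that the dual of the normalized basis of $X_1$ is an almost greedy basic sequence. Then the normalized basis of $X_\theta$ is almost greedy for $0<\theta<1$.*

**Proof.** By Theorems 3.2 and 3.4, the basis is balanced in $X_0$ and in $X_1$. By Proposition 5.2 it is balanced in $X_\theta$. It remains to bound $s_m(X_\theta)$.

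Put $\psi_0=\varphi_0$, $\psi_1(k)=k/\varphi_1^*(k)$, and $\psi_\theta=\psi_0^{1-\theta}\psi_1^\theta$. Each $\psi_\nu(k)$ is nondecreasing and each $\psi_\nu(k)/k$ is nonincreasing. With coefficients taken relative to the normalized basis, we have

$$x_k^\downarrow\le\frac{C\|x\|}{\psi_\nu(k)},\qquad (x^*)_k^\downarrow\le\frac{C\psi_\nu(k)}k\|x^*\|\qquad(x\in X_\nu,\ x^*\in X_\nu^*). \tag{5.6}$$

For $\nu=0$, the first inequality is (F1) and the second follows from (2.1). For $\nu=1$, the first follows from (2.1), and the second is (F1) applied to the functionals $S_N^*x^*$.

Apply Lemma 5.1(a) to $(w_z(n)F_n(z))$ and to $(w_z(n)^{-1}F_n^*(z))$, where $F$ and $F^*$ are given by (A) and (B). The monotonicity properties of $\psi_\nu$ supply the hypothesis of the lemma, as in the proof of (5.4). We conclude that (5.6) also holds with $\theta$ in place of $\nu$.

The LRP gives $\psi_\theta(k)\le C(k/m)^{\alpha(1-\theta)}\psi_\theta(m)$ for $k\le m$. So the second inequality in (5.6) implies

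$$\varphi_\theta(m)\le C\sum_{k\le m}\frac{\psi_\theta(k)}k\le C'\psi_\theta(m).$$

Together with the first inequality, this bounds $s_m(X_\theta)$. Theorem 3.2 completes the proof. ∎

**Example 5.6.** We construct a normalized basis that is almost greedy in $X_0$, unconditional and conservative in $X_1$, and not quasi-greedy in $X_{1/2}$. By (F2) it is partially greedy at both endpoints. Thus democracy cannot be weakened to conservativeness in the last assertion of Theorem 5.3, even at one endpoint. The space $X_0$ is a variant of the conditional example in [10].

Let $r_j=2^j$ and $K_j=\{k\in\mathbf N:4r_j<k\le5r_j\}$ for $j\ge1$. Divide $\mathbf N$ into consecutive intervals $I_1,I_2,\dots$, where $I_j$ is a union of intervals $J_k$ $(k\in K_j)$ with $|J_k|=4^k$. Inside $I_j$ these intervals are placed in decreasing order of $k$. Put $n_j=\max I_j$, and let

$$\beta_k(x)=2^{-k}\sum_{n\in J_k}x_n,$$

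with $\beta_k=0$ if $k$ belongs to no $K_j$.

Let $X_0$ be the completion of the finitely supported sequences under

$$\|x\|_0=\max\Big\{\|x\|_{\ell_2},\ \sup_{l\ge1,\ t\in\mathbf R}\Big|\sum_{k\le l}e^{ikt}\beta_k(x)\Big|\Big\}.$$

An initial segment of $\mathbf N$ consists of whole blocks $J_k$, for $k$ in at most two intervals, and a part of one further block. Hence $\|S_N\|\le4$. If $|A|=m$, then

$$\sqrt m\le\|1_A\|_0\le\max\Big\{\sqrt m,\ \sum_k2^{-k}\min(m,4^k)\Big\}\le4\sqrt m,$$

so the basis is democratic.

Let $\|x\|_0=1$, let $A$ be greedy for $x$ with $|A|=m$, and choose $l$ with $4^l\le m<4^{l+1}$. We have $\sum_A|x_n|\le\sqrt m$, and $|x_n|\le m^{-1/2}$ outside $A$. Therefore

$$\sum_{k>l}|\beta_k(P_Ax)|\le2,\qquad\sum_{k\le l}|\beta_k(x-P_Ax)|\le2.$$

It follows that $\|P_Ax\|_0\le5$. By (F1) the basis of $X_0$ is almost greedy.

For $n\in J_k$ and $k\in K_j$, put $\omega_n=2^{12r_j-3k}$. These weights are less than one and nondecreasing on $I_j$. Define

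$$v_j(x)=\sum_{n\in I_j}\omega_n|x_n|+\max\Big\{\sum_{n\in B}|x_n|:B\subset(n_j,\infty),\ |B|\le n_j\Big\}.$$

Let $X_1$ be the completion under $\|x\|_1=\max\{\|x\|_{\ell_\infty},\ \sup_jv_j(x)\}$. Its basis is normalized and unconditional.

To see that it is conservative, fix $j$. Extend $(\omega_n)_{n\in I_j}$ by $0$ to the left of $I_j$ and by $1$ to the right, and let $W(A)$ be the resulting weight of $A$. If $\max A<\min B$ and $|A|\le|B|$, then $W(A)\le W(B)$. Hence

$$v_j(1_A)\le\min\{W(A),2n_j\}\le2\min\{W(B),n_j\}\le2v_j(1_B).$$

Now fix $j\ge2$ and write $r=r_j$. The Rudin–Shapiro sequence [12] provides signs $(\varepsilon_k)_{k\in K_j}$ such that all partial sums of $\sum_k\varepsilon_ke^{ikt}$ have modulus at most $5\sqrt r$. Consider the vectors and functionals

$$F(z)=\sum_{k\in K_j}\varepsilon_k2^{-k+(2k-12r)z}1_{J_k},\qquad f_z=\sum_{k\in K_j}2^{(12r-2k)z}\beta_k.$$

For $\operatorname{Re}z=0$ we have $\|F(z)\|_0\le5\sqrt r$, and $f_z$ has norm at most $2$ on $X_0$.

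For $\operatorname{Re}z=1$, the functional $f_z$ has norm at most $1$ on $X_1$, and $v_j(F(z))=r$. On this line the entries of $F(z)$ have modulus at most $2^{-7r}$, while $n_{j-1}\le2^{5r+1}$. So $v_l(F(z))\le1$ for $l\ne j$, and $\|F(z)\|_1=r$.

By interpolation, $\|F(\frac12)\|_{1/2}\le\sqrt5\,r^{3/4}$, and $f_{1/2}$ has norm at most $\sqrt2$ on $X_{1/2}$. Since $F(\frac12)=2^{-6r}\sum_k\varepsilon_k1_{J_k}$ and $f_{1/2}(1_{I_j})=2^{6r}r$, we obtain

$$\|1_{I_j}\|_{1/2}\ge\frac{r^{1/4}}{\sqrt{10}}\,\Big\|\sum_{k\in K_j}\varepsilon_k1_{J_k}\Big\|_{1/2}.$$

As $r$ is arbitrarily large, (F2) shows that the basis of $X_{1/2}$ is not quasi-greedy. It is nevertheless balanced, by Proposition 5.2.

## References

1. F. ALBIAC, J. L. ANSORENA, P. M. BERNÁ (2022): *New parameters and Lebesgue-type estimates in greedy approximation*. Forum Math. Sigma, **10**:e113.
2. F. ALBIAC, J. L. ANSORENA, P. M. BERNÁ, P. WOJTASZCZYK (2021): *Greedy approximation for biorthogonal systems in quasi-Banach spaces*. Dissertationes Math., **560**:1–88.
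3. A. P. CALDERÓN (1964): *Intermediate spaces and interpolation, the complex method*. Studia Math., **24**:113–190.
4. S. J. DILWORTH, N. J. KALTON, D. KUTZAROVA, V. N. TEMLYAKOV (2003): *The thresholding greedy algorithm, greedy bases, and duality*. Constr. Approx., **19**:575–597.
5. K. DYKEMA, T. FIGIEL, G. WEISS, M. WODZICKI (2004): *Commutator structure of operator ideals*. Adv. Math., **185**:1–79.
6. G. GARRIGÓS, P. WOJTASZCZYK (2014): *Conditional quasi-greedy bases in Hilbert and Banach spaces*. Indiana Univ. Math. J., **63**:1017–1036.
7. H. HELSON, G. SZEGŐ (1960): *A problem in prediction theory*. Ann. Mat. Pura Appl., **51**:107–138.
8. S. KAKUTANI (1941): *A generalization of Brouwer's fixed point theorem*. Duke Math. J., **8**:457–459.
9. N. J. KALTON (1998): *Spectral characterization of sums of commutators I*. J. Reine Angew. Math., **504**:115–125.
10. S. V. KONYAGIN, V. N. TEMLYAKOV (1999): *A remark on greedy approximation in Banach spaces*. East J. Approx., **5**:365–379.
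11. M. NIELSEN (2007): *An example of an almost greedy uniformly bounded orthonormal basis for $L_p(0,1)$*. J. Approx. Theory, **149**:188–192.
12. W. RUDIN (1959): *Some theorems on Fourier coefficients*. Proc. Amer. Math. Soc., **10**:855–859.
13. J. D. STAFNEY (1969): *The spectrum of an operator on an interpolation space*. Trans. Amer. Math. Soc., **144**:333–349.
14. V. N. TEMLYAKOV (1998): *Greedy algorithm and $m$-term trigonometric approximation*. Constr. Approx., **14**:569–587.
15. P. WOJTASZCZYK (2000): *Greedy algorithm for general biorthogonal systems*. J. Approx. Theory, **107**:293–314.
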